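# A Gauss–Seidel criterion for projected Newton–Krylov methods without gradient steps

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Projection onto a box can destroy the descent property of a Newton step, and the usual remedy is to fall back on projected gradient steps. We ask whether the fault lies with the Euclidean merit function or with the projected Newton step itself. We consider systems that satisfy the sign conditions of a discrete maximum principle on the faces of the box.

For a family of Jacobians with positive diagonals, there is a residual norm that decreases along every projected inexact Newton step of small length if and only if Gauss–Seidel relaxation, in arbitrary order and with arbitrary switching within the family, is uniformly bounded. If the Jacobian columns on the faces meet this criterion, and the Jacobian is uniformly invertible on the initial level set, the method converges to a root without gradient steps. This holds for every forcing bound below one, measured in that norm.

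Beyond the criterion the failure can be real. We construct a smooth, strongly monotone system in four unknowns on which no choice of step lengths in $(0,1]$ makes the projected Newton method converge from an open set of starting points. Only two of its variables are bounded. For strongly monotone systems with bounded, Lipschitz Jacobian, one bounded variable never causes failure, and with two the threshold is a loop gain of exactly one.

KEY WORDS: nonlinear equations with bounds; projected Newton–Krylov method; merit function; Gauss–Seidel relaxation; global convergence

## 1. INTRODUCTION

Implicit schemes for reacting flows produce large nonlinear systems whose unknowns are concentrations or mass fractions. A Newton iterate can leave the physical range even when the solution lies inside it. Van Veldhuizen, Vuik, and Kleijn [1] therefore project each trial point of a Newton–Krylov method onto the admissible set. The problem has the form

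$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$

where $-\infty\le l_j<u_j\le\infty$ and $F$ is continuously differentiable near $\Omega$.

Chen and Vuik [2] showed by example that the projected Newton direction may increase the Euclidean residual. They added projected gradient steps as a safeguard and proved that accumulation points are stationary. Their example has a singular Jacobian inside the box. It also lacks a property that positivity-preserving schemes have. We call $F$ *inward* on $\Omega$ if, for $x\in\Omega$,

$$F_j(x)\le0\ \text{ when }x_j=l_j,\qquad F_j(x)\ge0\ \text{ when }x_j=u_j.\tag{2}$$

For instance, the backward Euler residual $x-x^{\rm old}-\Delta t\,R(x)$ is inward on the orthant if $x^{\rm old}\ge0$ and $R_j\ge0$ whenever $x_j=0$. This raises the question studied here: *for inward systems, can a different merit function replace the safeguard?*

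The safeguard is standard. Versions of it appear in [3–5], and the underlying difficulty is known from bound-constrained optimization [6]. Other methods relax the monotonicity of the residual [7, 8], and local convergence with projections is treated in [9]. Without constraints, the global theory of Eisenstat and Walker [10] holds in any norm. To our knowledge, it has not been determined in which norms that theory survives projection. Nor do we know of an inward, strongly monotone system that defeats every step-length rule.

We obtain three results.

1. A norm retains the descent property for a family of Jacobians with positive diagonals exactly when single Gauss–Seidel steps are nonexpansive in it (Theorem 2).
2. If this holds for the Jacobian columns on the faces of $\Omega$, and $F'$ is uniformly invertible on the initial level set, the method converges to a root without gradient steps (Theorem 4).
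3. There are inward, strongly monotone systems on which even exact projected Newton steps are trapped, whatever their lengths in $(0,1]$, while the method of [2] finds the root (Theorem 6). For two bounded variables such systems exist arbitrarily close to the threshold of the convergence theorem (Corollary 7).

Several ingredients are borrowed. The link between bounded matrix products and norms is due to Rota and Strang [11]. Weighted $\ell^1$ residual norms for relaxation methods are used by Frommer and Szyld [12], and the $\ell^1$ case of Lemma 1 is a discrete relative of Kato's inequality [13]. The line search analysis follows [10, 14]. The hypothesis of Theorem 6 is familiar from switched positive systems [15].

Section 2 states the method and proves the criterion and the convergence theorem. Section 3 constructs the trap. Section 4 gives examples, and Section 5 concludes.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is a norm to be chosen for residuals, and $\mathcal P$ is the orthogonal projection onto $\Omega$. Vector inequalities are componentwise. A matrix is called positive definite if its symmetric part is. A variable $x_j$ is *bounded* if $l_j$ or $u_j$ is finite. Its *faces* are the subsets of $\Omega$ on which $x_j=l_j$ or $x_j=u_j$.

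## 2. PROJECTED NEWTON–KRYLOV METHOD WITHOUT GRADIENT STEPS

We use the method of [1], with one norm in both tests and with unrestricted backtracking.

**Algorithm 1.** Choose $x^0\in\Omega$, $t,\lambda_0\in(0,1)$ and $\eta_{\max}\in[0,1)$. For $k=0,1,\dots$, while $F(x^k)\neq0$:

1. Find $\eta_k\in[0,\eta_{\max}]$ and $d^k$, for example by a Krylov method, such that
$$\|F(x^k)+F'(x^k)d^k\|\le\eta_k\|F(x^k)\|.\tag{3}$$
2. Let $\lambda_k$ be the largest $\lambda\in\{1,\lambda_0,\lambda_0^2,\dots\}$ such that
$$\|F(\mathcal P(x^k+\lambda d^k))\|\le\bigl(1-t\lambda(1-\eta_k)\bigr)\|F(x^k)\|.\tag{4}$$
3. Set $x^{k+1}=\mathcal P(x^k+\lambda_kd^k)$.

For a matrix $J$ with $J_{jj}>0$, define

$$Q_j(J)=I-\frac{Je_je_j^\top}{J_{jj}}.$$

A Gauss–Seidel step in coordinate $j$ changes the residual of a linear system with matrix $J$ from $r$ to $Q_j(J)r$. This matrix is the projection onto $\{r_j=0\}$ along $Je_j$, so it depends only on column $j$ of $J$.

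The connection with Algorithm 1 is as follows. By (2), moving a variable back to its bound moves it toward the solution of its own equation. Projection therefore acts like an incomplete Gauss–Seidel step. The first lemma makes this precise for any number of variables.

**Lemma 1.** *Let $S$ be a set of indices such that $J_{jj}>0$ and $\|Q_j(J)\|\le1$ for $j\in S$. If $z$ is supported in $S$ and $r_jz_j\ge0$ for all $j$, then $\|r\|\le\|r+Jz\|$.*

*In particular, let $F$ be inward, let $p=\mathcal P(y)$, and suppose that $y-p$ is supported in $S$. Then*

$$\|F(p)\|\le\|F(p)+J(y-p)\|.\tag{5}$$

*Proof.* By continuity we may assume $r_j\ne0$ for $j\in S$. Let $g$ be a subgradient of the norm at $r$. For $j\in S$,

$$\|r\|\ge\|Q_j(J)r\|\ge\|r\|-\frac{r_j}{J_{jj}}\,g^\top Je_j.$$

Thus $r_j\,g^\top Je_j\ge0$, and hence $z_j\,g^\top Je_j\ge0$. Summing over $j$ gives $\|r+Jz\|\ge\|r\|+g^\top Jz\ge\|r\|$.

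For (5), take $r=F(p)$ and $z=y-p$. If $z_j<0$, then $p_j=l_j$ and $r_j\le0$. If $z_j>0$, then $p_j=u_j$ and $r_j\ge0$. □

Let $\mathcal J$ be a set of matrices with positive diagonals. We call $\|\cdot\|$ a *descent norm for $\mathcal J$* if the following holds for every box and every inward $F$. Whenever $x\in\Omega$, $F'(x)\in\mathcal J$ and $\|F(x)+F'(x)d\|<\|F(x)\|$, we have

$$\|F(\mathcal P(x+\lambda d))\|<\|F(x)\|\quad\text{for all small }\lambda>0.$$

Without the projection, every norm has this property.

**Theorem 2.**

(a) *A norm is a descent norm for $\mathcal J$ if and only if $\|Q_j(J)\|\le1$ for all $j$ and all $J\in\mathcal J$.*

(b) *A descent norm for $\mathcal J$ exists if and only if the finite products of the matrices $Q_j(J)$ form a bounded set.*

*Proof.* Suppose that all $Q_j(J)$ are nonexpansive. Apply (5) with $J=F'(x)$ and $y=x+\lambda d$. Since $|p-x|\le\lambda|d|$, we have $F(p)=F(x)+J(p-x)+o(\lambda)$. Therefore

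$$\|F(p)\|\le\|F(x)+\lambda Jd\|+o(\lambda)\le(1-\lambda)\|F(x)\|+\lambda\|F(x)+Jd\|+o(\lambda),$$

which gives descent.

Conversely, suppose that $\|Q_j(J)v\|>\|v\|$ for some $J$, $j$ and $v$. Write $v=Q_j(J)v+\sigma Je_j$. Then $\sigma\ne0$, and after replacing $v$ by $-v$ we may assume $\sigma<0$. For small $\varepsilon>0$, the vector $r=Q_j(J)v-\varepsilon e_j$ satisfies

$$r_j=-\varepsilon,\qquad\|r+\sigma Je_j\|<\|r\|.$$

Let $\Omega$ be given by $0\le x_j\le\delta$ and $|x_i|\le\delta$ for $i\ne j$. Take $\delta$ so small that $|(Jx)_i|<\varepsilon$ on $\Omega$ for all $i$. Define

$$F_i(x)=r_i+(Jx)_i+Kx_i^3,\qquad\text{where }K\delta^3>\varepsilon+\max_i|r_i|.$$

Then $F$ is inward, $F(0)=r$ and $F'(0)=J$. The direction $d=\sigma e_j$ satisfies $\|F(0)+F'(0)d\|<\|F(0)\|$, but $\mathcal P(\lambda d)=0$ for every $\lambda>0$. This proves (a).

For (b), products of nonexpansive matrices are bounded. Conversely, if the products $\Pi$, including the identity, are bounded, then $\|r\|=\sup_\Pi|\Pi r|$ is a norm in which every factor is nonexpansive [11]. □

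For two standard families of norms the criterion is explicit.

**Lemma 3.** *Let $J_{jj}>0$.*

(a) *For $\|r\|=\sum_ic_i|r_i|$ with $c_i>0$, we have $\|Q_j(J)\|\le1$ if and only if $\sum_{i\ne j}c_i|J_{ij}|\le c_jJ_{jj}$.*

(b) *For $\|r\|^2=r^\top H^{-1}r$ with $H$ symmetric positive definite, we have $\|Q_j(J)\|\le1$ if and only if $Je_j$ is a multiple of $He_j$.*

*Proof.* For (a), it suffices to test the coordinate vectors. The matrix $Q_j(J)$ fixes $e_i$ for $i\ne j$ and maps $e_j$ to $-\sum_{i\ne j}J_{ij}e_i/J_{jj}$.

For (b), a projection in an inner product space is nonexpansive exactly when it is orthogonal. The orthogonal complement of $\{r_j=0\}$ is spanned by $He_j$. □

Taking $H=I$ shows that the Euclidean norm is a descent norm only for diagonal matrices. Some positive definite matrices have no descent norm at all. For $J=\begin{pmatrix}1&k\\-k&1\end{pmatrix}$ we have $Q_2(J)Q_1(J)e_1=-k^2e_1$, so the products are unbounded when $k>1$.

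For a given system, only the columns on the faces matter. Assume that $\partial_jF_j>0$ on the faces of each bounded variable $x_j$, and put

$$\mathcal Q(F)=\{Q_j(F'(x)): x_j\text{ is bounded and }x\text{ lies on a face of }x_j\}.$$

As in Theorem 2(b), these matrices are nonexpansive in some norm exactly when their products are bounded. Below, Jacobians are measured in the operator norm from $|\cdot|$ to $\|\cdot\|$.

**Theorem 4.** *Let $F$ be inward, let $\partial_jF_j>0$ on the faces of each bounded $x_j$, and let $\|Q\|\le1$ for all $Q\in\mathcal Q(F)$. Suppose that $F'(x)$ is invertible and $|F'(x)^{-1}r|\le\beta\|r\|$ for all $r$, whenever $x\in\Omega$ and $\|F(x)\|\le\|F(x^0)\|$.*

(a) *Algorithm 1 is well defined and either stops at a root or converges to a root in $\Omega$. In the latter case, $\lambda_k=1$ for large $k$, and*
$$\|F(x^{k+1})\|\le(\eta_k+o(1))\|F(x^k)\|.$$

(b) *Suppose that $F'$ has Lipschitz constant $M>0$ on $\Omega$, and put $\tau=(1-t)(1-\eta_{\max})/(8M\beta^2)$. Then $\lambda_k<1$ in at most*
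$$\frac{\|F(x^0)\|}{t\lambda_0\tau(1-\eta_{\max})}$$
*iterations. Moreover, step 2 may be replaced by any step lengths with $0<\lambda_k\le\min\{1,\tau/\|F(x^0)\|\}$ and $\sum_k\lambda_k=\infty$, and the iterates still converge to a root.*

*Proof.* Let

$$\operatorname{osc}(x,s)=\sup\{\|F'(x')-F'(x)\|:x'\in\Omega,\ |x'-x|\le s\}.$$

Write $x=x^k$, $d=d^k$, $y=x+\lambda d$ and $p=\mathcal P(y)$, where $0<\lambda\le1$. If $y_j\ne p_j$, then $p$ lies on a face of $x_j$. Hence (5) holds with $J=F'(p)$. Now

$$\begin{aligned}F(p)+F'(p)(y-p)={}&F(x)+\lambda F'(x)d\\&+\bigl[F(p)-F(x)-F'(x)(p-x)\bigr]+\bigl(F'(p)-F'(x)\bigr)(y-p).\end{aligned}$$

Both $|p-x|$ and $|y-p|$ are at most $\lambda|d|$, and (3) gives $|d|\le2\beta\|F(x)\|$. Consequently,

$$\|F(p)\|\le\Bigl(1-\lambda(1-\eta_k)+4\beta\lambda\operatorname{osc}\bigl(x,2\beta\lambda\|F(x)\|\bigr)\Bigr)\|F(x)\|.\tag{6}$$

Thus (4) holds as soon as

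$$4\beta\operatorname{osc}\bigl(x^k,2\beta\lambda\|F(x^k)\|\bigr)\le(1-t)(1-\eta_{\max}).\tag{7}$$

In particular, the backtracking terminates, and the iterates remain in the initial level set.

By (4),

$$|x^{k+1}-x^k|\le2\beta\lambda_k\|F(x^k)\|\le\frac{2\beta}{t(1-\eta_{\max})}\bigl(\|F(x^k)\|-\|F(x^{k+1})\|\bigr).\tag{8}$$

The right-hand side is summable. Hence $x^k$ converges to some $x^*\in\Omega$, and $\lambda_k\|F(x^k)\|\to0$.

By continuity of $F'$ at $x^*$, there is $\tau'>0$ such that (7) holds for all large $k$ whenever $\lambda\|F(x^k)\|\le\tau'$. For such $k$, either $\lambda_k=1$ or $\lambda_k\|F(x^k)\|>\lambda_0\tau'$. The second case occurs only finitely often. Therefore $\lambda_k=1$ eventually and $F(x^*)=0$. The rate follows from (6), which proves (a).

In (b), inequality (7) holds for every $k$ whenever $\lambda\|F(x^k)\|\le\tau$. Each iteration with $\lambda_k<1$ therefore lowers the residual by at least $t(1-\eta_{\max})\lambda_0\tau$, which gives the count. The prescribed step lengths satisfy (4). Their sum diverges, so $F(x^k)\to0$, and (8) gives convergence of $x^k$. □

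The last assertion can be used without knowing the norm. All norms on $\mathbb R^n$ are equivalent, so a sufficiently small Euclidean forcing term implies (3).

Let $\mathcal M$ denote the class of inward maps whose Jacobian is bounded, Lipschitz continuous and uniformly positive definite on $\Omega$. If exactly two variables $x_i$ and $x_j$ are bounded, define the *loop gain*

$$\Gamma(F)=\Bigl(\sup_{\text{faces of }x_i}\frac{|\partial_iF_j|}{\partial_iF_i}\Bigr)\Bigl(\sup_{\text{faces of }x_j}\frac{|\partial_jF_i|}{\partial_jF_j}\Bigr).$$

**Corollary 5.** *Let $F\in\mathcal M$, and let $\mathcal B$ index the bounded variables. Suppose that there are $q<1$ and weights $c_j>0$, $j\in\mathcal B$, such that*

$$\sum_{i\in\mathcal B\setminus\{j\}}c_i|\partial_jF_i|\le q\,c_j\,\partial_jF_j\quad\text{on the faces of }x_j,\ j\in\mathcal B.\tag{9}$$

*Then Theorem 4 applies, in a weighted $\ell^1$ norm, for every $x^0\in\Omega$. Condition (9) holds if there is one bounded variable, or if there are two and $\Gamma(F)<1$.*

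*Proof.* The inverse Jacobian and the ratios $|\partial_jF_i|/\partial_jF_j$ are bounded. Give the remaining variables a common, sufficiently small weight and apply Lemma 3(a).

With one bounded variable, the sum in (9) is empty. With two, let $\Gamma_i$ and $\Gamma_j$ be the factors of $\Gamma(F)$. Their product is less than one, so there are weights with $c_j\Gamma_i<c_i$ and $c_i\Gamma_j<c_j$. □

## 3. SYSTEMS ON WHICH NO STEP LENGTH SUCCEEDS

The obstruction in Theorem 2 uses an inexact direction, so one might hope to avoid it by solving the linear systems accurately. We now show that this can fail.

In the construction, two free variables rotate and act as a clock. The clock switches the Jacobian columns of the bounded variables. The partial relaxations caused by the projection then restore as much residual as the Newton step removes.

**Theorem 6.** *Let $C_1,\dots,C_\ell$ be positive definite $m\times m$ matrices. Suppose that*

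$$\sum_kC_kz_k<0\quad\text{for some vectors }z_k\ge0.\tag{10}$$

*Write $x=(y,w)$ and $\Omega=\mathbb R^2\times[0,\infty)^m$. For each $\varepsilon>0$ there is a smooth map $F=(F_y,F_w)$ on $\mathbb R^{m+2}$ with the following properties.*

(a) *$F\in\mathcal M$, and its unique root is interior to $\Omega$.*

(b) *At every point, $\partial F_w/\partial w$ differs by at most $\varepsilon\min_jK_{jj}$ in Euclidean operator norm from some nonnegative combination $K$ of $I,C_1,\dots,C_\ell$.*

(c) *There are $\eta_0>0$ and a compact set $\mathcal T\subset\Omega$, with nonempty interior and not containing the root, such that*
$$\mathcal P(x+\lambda d)\in\mathcal T$$
*whenever $x\in\mathcal T$, $0<\lambda\le1$ and $|F(x)+F'(x)d|\le\eta_0|F(x)|$.*

*The same conclusions hold on $[-R,\infty)^2\times[0,\infty)^m$ for large $R$.*

*Proof.*

*Step 1: a periodic schedule.* After a small perturbation we may assume $z_k>0$. Choose smooth $2\pi$-periodic functions $C(\vartheta)\in\operatorname{conv}\{C_k\}$ and $Z(\vartheta)>0$ that equal $C_k$ and $z_k$ on the $k$th of $\ell$ intervals of equal length. If these intervals fill enough of the period, the mean of $CZ$ is negative by (10).

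For $s>0$, the periodic solution of

$$\Phi+s\Phi'=CZ\tag{11}$$

is $\Phi(\vartheta)=s^{-1}\int_0^\infty e^{-\xi/s}(CZ)(\vartheta-\xi)\,d\xi$. It tends uniformly to the mean of $CZ$ as $s\to\infty$. Fix $s$ such that $\Phi<0$. Then

$$sZ^\top\Phi'=Z^\top CZ-Z^\top\Phi>0.$$

Divide $Z$ and multiply $C$ by the positive function $Z^\top\Phi'$. This preserves (11) and gives

$$Z^\top\Phi'=1.\tag{12}$$

The matrix $C(\vartheta)$ remains a positive definite, nonnegative combination of the $C_k$.

*Step 2: values and Jacobians on the face $w=0$.* Identify $y\in\mathbb R^2$ with $\rho e^{i\theta}\in\mathbb C$, and identify a complex number with the real matrix of multiplication by it. Let

$$\mathcal A=\{1\le\rho\le3\},\qquad\mathcal A'=\{1/2\le\rho\le4\}.$$

Put $b=s+1$, and let $N$ be a large integer. On $\mathcal A'$ define

$$\vartheta=N\theta-b\log\rho,\qquad\phi(y)=\Phi(\vartheta),\qquad z(y)=\rho^2Z(\vartheta),\qquad D=\phi'(y).$$

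These are well defined because $N$ is an integer. Since $\nabla\vartheta=(-b+iN)y/\rho^2$, equation (12) gives

$$D^\top z=(-b+iN)y.\tag{13}$$

Next define

$$\omega_0=\frac{is}N,\qquad\omega=\omega_0+\frac{2-\rho}{N^{3/2}}\Bigl(1+\frac{ib}N\Bigr),\qquad v=\omega y,\qquad a=\frac{b-iN}{1+\omega_0}.$$

Direct calculation shows that

$$Dv=(N\operatorname{Im}\omega-b\operatorname{Re}\omega)\Phi'=s\Phi',\qquad\alpha:=\operatorname{Re}a=\frac1{1+s^2/N^2}.\tag{14}$$

Let $E$ be the $2\times m$ matrix $[a(\omega-\omega_0)y]\,z^\top/|z|^2$, and put

$$J(y)=\begin{pmatrix}a&-D^\top+E\\ D&C(\vartheta)/\rho^2\end{pmatrix}.$$

The blocks $D$ and $-D^\top$ cancel in the symmetric part of $J$. Also $|a|=O(N)$, so $E=O(N^{-1/2})$ uniformly on $\mathcal A'$. Hence $J$ is positive definite on $\mathcal A'$ for large $N$.

By (13), $(-D^\top+E)z=a(1+\omega)y$. Together with (11) and (14), this gives

$$J(y)\begin{pmatrix}v\\-z\end{pmatrix}=-\begin{pmatrix}ay\\\phi(y)\end{pmatrix}.\tag{15}$$

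Finally, $|\omega|=O(N^{-1})$ and $y^\top v=(2-\rho)\rho^2N^{-3/2}$. Fix $N$ so large that, on $\mathcal A$,

$$|v|<\tfrac12,\qquad y^\top v>0\ \text{ if }\rho\le\tfrac32,\qquad2y^\top v+|v|^2<0\ \text{ if }\rho\ge\tfrac52.\tag{16}$$

*Step 3: extension to a global map.* For $\delta>0$, let $\chi_\delta:[0,\infty)\to[0,1]$ be a smooth function with

$$\chi_\delta=1\text{ on }[0,1],\qquad\chi_\delta=0\text{ on }[e^{2/\delta},\infty),\qquad|\xi\chi_\delta'(\xi)|\le\delta.$$

Such a function is obtained by composing a fixed cutoff with $\delta\log\xi$. Define

$$G(y)=\alpha y+i(\operatorname{Im}a)\,\chi_{\delta_1}(\rho/4)\,y,\qquad\delta_1=\frac{\alpha}{2|a|}.$$

The symmetric part of $G'$ is at least $\alpha I/2$. Moreover, $G(y)=ay$ for $\rho\le4$, and $G(y)=\alpha y$ for large $\rho$.

Using a cutoff, extend $\phi$ to a smooth negative function on $\mathbb R^2$ that equals $-\mathbf 1$ near the origin and outside a compact set. For large $\kappa$, the map

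$$F^0(y,w)=\bigl(G(y),\ \phi(y)+\kappa w\bigr)$$

has a uniformly positive definite Jacobian, which depends only on $y$.

On $\mathcal A'$, the first two columns of $J$ and $(F^0)'$ agree. Write $J-(F^0)'=[\,0\mid W(y)\,]$. Let $\psi(y)\in[0,1]$ be smooth, equal to one on $\mathcal A$, and supported in the interior of $\mathcal A'$. Set

$$F(y,w)=F^0(y,w)+\zeta(y,w)\,W(y)w,\qquad\zeta=\psi(y)\,\chi_\delta(|w|/h).$$

On the support of $\zeta$ we have $|w|\le he^{2/\delta}$. Therefore

$$F=F^0+O(he^{2/\delta}),\qquad F'=(1-\zeta)(F^0)'+\zeta J+O(\delta+he^{2/\delta}),\tag{17}$$

with constants independent of $\delta$ and $h$. Choose first $\delta$ and then $h$ sufficiently small.

Convex combinations preserve positive definiteness, so (17) shows that $F'$ is uniformly positive definite. It is bounded and Lipschitz continuous by construction. At $w_j=0$, the $j$th component of $F_w$ is $\phi_j(y)+O(he^{2/\delta})$, which is bounded above by a negative constant. Thus $F$ is inward. The point $(0,\mathbf 1/\kappa)$ is a root, and it is unique by strong monotonicity. This proves (a).

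Property (b) follows from (17) with $K=(1-\zeta)\kappa I+\zeta C/\rho^2$. The diagonal of this matrix has a positive lower bound independent of $\delta$ and $h$.

*Step 4: the trap.* For $y\in\mathcal A$ we have $F(y,0)=(ay,\phi(y))$ and $F'(y,0)=J(y)$. By (15), the exact Newton direction at $(y,0)$ is $(v,-z)$, where $z>0$.

The inequalities (16) are strict and hold on compact sets. Hence there are $\sigma,\eta_0>0$ with the following property. For $x\in\mathcal T=\mathcal A\times[0,\sigma]^m$, every direction $d=(d_y,d_w)$ allowed in (c) has $d_w<0$, and $d_y$ satisfies (16) in place of $v$.

Let $0<\lambda\le1$. The projection of $w+\lambda d_w$ lies in $[0,\sigma]^m$. By (16),

$$|y+\lambda d_y|\in\begin{cases}[\rho,2]&\text{if }1\le\rho\le3/2,\\ [1,3]&\text{if }3/2\le\rho\le5/2,\\ [2,\rho]&\text{if }5/2\le\rho\le3.\end{cases}$$

This proves (c).

For large $|y|$ we have $F_y=\alpha y$. So $F$ is also inward on $[-R,\infty)^2\times[0,\infty)^m$ when $R$ is large, and the added bounds are never active on $\mathcal T$. □

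The construction reaches the threshold of Corollary 5.

**Corollary 7.** *For every $\bar\Gamma>1$ there is $F\in\mathcal M$ in four unknowns, with two bounded variables and $\Gamma(F)<\bar\Gamma$, that has the trap of Theorem 6(c). From any point of the trap, the exact projected Newton method stays away from the root for every choice of step lengths in $(0,1]$.*

*Proof.* For $1<k<2$, the matrices

$$C_1=\begin{pmatrix}1&0\\-k&1\end{pmatrix},\qquad C_2=\begin{pmatrix}1&-k\\0&1\end{pmatrix}$$

are positive definite, and $C_1e_1+C_2e_2=(1-k)\mathbf 1<0$. Every nonnegative combination $K$ of $I,C_1,C_2$ satisfies $|K_{21}|\le kK_{11}$ and $|K_{12}|\le kK_{22}$. Theorem 6(b) therefore gives

$$\Gamma(F)\le\Bigl(\frac{k+\varepsilon}{1-\varepsilon}\Bigr)^2.$$

Take $k$ close to one and $\varepsilon$ small. □

**Remark 8.**

(i) The safeguard does solve these problems. Let $F\in\mathcal M$, and let $x$ be stationary for $|F|^2$ on $\Omega$. By (2), $F_j(x)\,(F'(x)^\top F(x))_j\le0$ for every $j$. Summing and using positive definiteness gives $F(x)=0$. By [2, Theorem 4], accumulation points of the safeguarded method are stationary when its gradient line search is run to completion. Since the level sets are bounded, that method converges to the root.

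(ii) Suppose that the $C_k$ have nonpositive off-diagonal entries. By Ville's theorem of the alternative, (10) fails exactly when some nonzero $c\ge0$ satisfies $c^\top C_k\ge0$ for all $k$. This is the non-strict form of (9). For such families, and for any $m$, Corollary 5 and Theorem 6 leave only the borderline undecided.

(iii) The trap occurs in an implicit time step. Translate the second box in Theorem 6 to the orthant, and scale $F$ so that $F'-I$ is positive semidefinite. For small $x^{\rm old}>0$, write $F(x)=x-x^{\rm old}-R(x)$. Then $-R$ is monotone, and $R_j\ge0$ at $x_j=0$. Thus $F=0$ is a backward Euler step for a dissipative, positivity-preserving differential equation.

## 4. EXAMPLES

The following systems satisfy Theorem 4 with three different kinds of norm. All verifications are analytic.

**Example 9.** The test problem in [2, Example 8] is, up to the signs of the equations,

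$$F_1=x_1^2-1,\qquad F_j=x_j^3-x_{j-1}\quad(1<j<n),\qquad F_n=x_n-x_{n-1},$$

on $[0.8,2]\times[0.5,2]^{n-1}$. With these signs $F$ is inward. Its Jacobian is lower bidiagonal, with diagonal entries at least $3/4$ and subdiagonal entries $-1$.

Lemma 3(a) applies with $c_j=(3/4)^j$, and the inverse Jacobian is bounded on the compact box. Hence Algorithm 1 in this norm converges to the root for every $n$ and every feasible starting point. The gradient steps reported in [2] are not needed for convergence. The constants in Theorem 4 depend on $n$ here.

**Example 10.** Consider diffusion with absorption,

$$F(x)=Ax+\bigl(f_j(x_j)\bigr)_j-f^{\rm ext},\qquad x\ge0.$$

Here $A$ is symmetric positive definite with nonpositive off-diagonal entries, $f_j(0)=0$, $f_j'\ge0$ and $f^{\rm ext}\ge0$. Then $F$ is inward, and its inverse Jacobian is bounded.

On the face $x_j=0$, column $j$ of $F'$ equals $He_j$, where $H=A+\operatorname{diag}(f_j'(0))$. By Lemma 3(b), Theorem 4 applies in the norm $(r^\top H^{-1}r)^{1/2}$. This is the residual norm that MINRES minimizes when preconditioned with $H$.

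**Example 11.** A backward Euler step for the reaction $X_1+X_2\rightleftharpoons X_3$ has the residual

$$F(x)=x-x^{\rm old}+\Delta t\,(k_1x_1x_2-k_2x_3)\,\gamma,\qquad\gamma=(1,1,-1)^\top,$$

with $\Delta t,k_1,k_2>0$ and $x^{\rm old}\ge0$. It is inward on the orthant.

We have $F'=I+\gamma q^\top$ with $q=\Delta t\,(k_1x_2,k_1x_1,-k_2)^\top$. Since $q^\top\gamma=\sum_j|q_j|$, the inverse $I-\gamma q^\top/(1+q^\top\gamma)$ is uniformly bounded.

No weighted $\ell^1$ norm meets the criterion on all faces. Lemma 3(a) would require both $c_2+c_3\le c_1$ and $c_1+c_3\le c_2$.

However, each $Q_j(F'(x))$ is a convex combination of $I-e_je_j^\top$ and $I-\gamma_j\gamma e_j^\top$. These six matrices map the set

$$\{0,\ \pm e_1,\ \pm e_2,\ \pm e_3,\ \pm(e_1+e_2),\ \pm(e_3-e_1),\ \pm(e_3-e_2)\}$$

into itself. Its convex hull is therefore the unit ball of a suitable norm, and Theorem 4 applies for all rate constants and time steps. Blanchini and Giordano [16] generate polytopes in the same way to prove stability of reaction networks.

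## 5. SUMMARY AND CONCLUSIONS

For inward systems on boxes, a residual norm retains the descent property of all inexact Newton directions exactly when it makes Gauss–Seidel steps nonexpansive. When such a norm exists for the columns on the faces, and the Jacobian is uniformly invertible, projected Newton–Krylov iterations converge to a root without a safeguard.

Strong monotonicity alone is not enough. In the class $\mathcal M$, one bounded variable is always harmless. Two bounded variables are harmless when their loop gain is below one, and loop gains arbitrarily close to one from above can defeat every step-length rule.

The criterion is not necessary for an individual system solved with exact directions: an affine system with a feasible root is solved in one full step. We have not decided the borderline $\Gamma(F)=1$. Nor have we determined whether a trap can occur for a mass-action system in the class $\mathcal M$.
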